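# Paying for the Unsure Option without Gold Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unsure option improves crowdsourced labels only if workers use it at the intended confidence threshold. Without gold labels, the payment that enforces the threshold must be computed from the reports of other workers, whose accuracy is unknown. We ask how precisely this can be done. For binary labels, no payment rule based on finitely many peers enforces a threshold exactly. The threshold can be confined between confidences $(1+a)/2$ and $(1+b)/2$, for every crowd, if and only if the number of peers is at least $\mu(b)/\mu(a/b)$, where $\mu$ is the Grötzsch modulus. The optimal rule is explicit and is built from Zolotarev's rational functions. We also determine, with the sharp leading constant in the exponent, how large the stakes must be when peers are few. With three or more labels and symmetric errors, two peers enforce any threshold exactly.

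## 1 Introduction

A requester who collects labels from a crowd can let workers answer "unsure". Ding and Zhou (2016) analyzed the resulting savings. If workers answer only when their confidence exceeds $T$, and a fraction $\eta$ of them do so, majority voting needs a number of workers of order $1/((2T-1)^2\eta)$. This presumes that workers obey the threshold. To make them obey, Ding and Zhou suggest paying $T$ for "unsure", $1$ for a label that agrees with the aggregated label, and $0$ otherwise.

The argument for this payment identifies the aggregated label with the true one, and with finitely many workers the difference matters. Let $T=0.75$, and suppose that two peers of confidence $0.8$ both answer. A worker of confidence $0.7$ earns $0.7\cdot0.96+0.3\cdot0.36=0.78$ by answering, so she ignores the threshold. One could correct for the peers' accuracy if it were known, but it depends on the crowd. This leads to our question: *how precisely can any gold-free payment rule fix the confidence threshold of an unknown crowd?*

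We give three answers. First, we find the exact number of peers needed for each precision. It is about $\frac{2}{\pi^2}\log\frac{4}{2T-1}\log\frac8\epsilon$ when $2T-1$ is small and must be fixed within relative error $\epsilon$. This is far fewer workers than the aggregation bound calls for. Second, we show that using so few peers requires large stakes, whose size is governed by the same quantity $(2T-1)^2\eta$ that governs aggregation. Third, we determine what changes with several tasks or with more than two labels.

Section 2 reviews earlier work and Section 3 sets up the model. Sections 4 and 5 contain the main results, on the number of peers and on the strength of incentives. Section 6 treats the extensions, Section 7 gives numerical examples, and Section 8 concludes.

## 2 Related Work

With gold labels, Shah and Zhou (2015) enforce a skipping threshold exactly. Peer prediction dispenses with gold labels (Miller et al. 2005; Dasgupta and Ghosh 2013; Kong 2020), but it usually asks workers to reveal a discrete signal, so no numerical threshold is involved. The impossibility result of Zhang and Chen (2014) ranges over all information structures. We stay within the symmetric, conditionally independent model, where eliciting the label itself is easy.

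Two lines of work are closest to ours. Frongillo et al. (2025) study peer prediction with real-valued signals and coarse reports. They show that several standard mechanisms give the designer little control over the equilibrium threshold, and they propose a more flexible mechanism. We consider a threshold on confidence, optimize over all payment rules, and find the exact limit of that control.

The second line is proxy scoring rules (Witkowski et al. 2017) and surrogate scoring rules (Liu et al. 2020). These score a report against a noisy label, and the latter use the bias correction of Natarajan et al. (2013). They are exact when the noise rate is known, and otherwise rely on estimating it from many tasks. Our rule estimates nothing. It is a product of such corrections, each tuned to a different noise rate, and its error decreases exponentially in the number of reports.

We borrow two further ideas. Products of independent reports serve as unbiased estimates of polynomials, as in Kong (2020). The extremal rational functions are those of Zolotarev; see Beckermann and Townsend (2017). To our knowledge, their connection to incentives and the trade-off in Section 5 are new.

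## 3 Problem Formulation

The true label $y$ is uniform on $\{-1,1\}$. There are $n+1$ workers, so each has $n$ **peers**. A worker has a confidence $c\in[1/2,1]$ and a guess $g$ that equals $y$ with probability $c$. Confidences are i.i.d. and independent of $y$, and errors are independent. We call $x=2c-1$ the **margin** and its distribution the **crowd**. The workers know the crowd and the requester does not.

Each worker reports $s\in\{-1,0,1\}$, where $0$ means unsure. A **payment rule** is any function $u(s;s_1,\dots,s_n)\in[0,1]$ of her report and those of her peers. Workers maximize expected payment, so randomized rules are covered by taking expectations.

A **strategy** chooses, as a possibly random function of $x$, whether to *follow* the guess (report $g$), be *unsure*, or *oppose* the guess (report $-g$). It is an **equilibrium** if it is a best response at every $x\in[0,1]$ and both values of $g$ when all peers use it.

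**Definition 1.** Let $0<a\le b<1$. A rule **implements the window** $[a,b]$ if every crowd with $\Pr(x>b)>0$ has an equilibrium in which "unsure" is the unique best response for $x<a$, and following is the unique best response for $x>b$.

Exact incentive compatibility at threshold $T$ is the case $a=b=2T-1$. Throughout, we write
$$\tau=\sqrt{ab},\qquad \delta=\frac{b-\tau}{b+\tau}=\frac{\tau-a}{\tau+a}.$$

Let $\mathsf K$ be the complete elliptic integral of the first kind, as a function of the modulus. For $0<r<1$ and $L>0$, put
$$\mu(r)=\frac\pi2\,\frac{\mathsf K(\sqrt{1-r^2})}{\mathsf K(r)},\qquad \varphi(L)=\frac{\mu(e^{-2L})}{\pi^2}.$$
We use two classical results.

**Lemma 1** (Anderson et al. 1997, Chapter 5). *The function $\mu$ is decreasing, and*
$$\log\frac1r<\mu(r)<\log\frac4r,\qquad \mu'(r)=\frac{-\pi^2}{4r(1-r^2)\mathsf K(r)^2},\qquad \mu\Big(\Big(\frac{1-\sqrt r}{1+\sqrt r}\Big)^2\Big)=\frac{\pi^2}{\mu(r)}.$$

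Since $\mathsf K\ge\pi/2$, it follows that
$$\frac{2L}{\pi^2}<\varphi(L)<\frac{2L+\log4}{\pi^2},\qquad\text{and}\qquad 0<\varphi'(L)\le\frac14\ \text{ for }L\ge1.\tag{1}$$
For $a<b$ we define the **sharpness** of the window by
$$\kappa=1/\mu(a/b)=\varphi(\log(1/\delta)).$$
The two expressions agree by the last identity of Lemma 1.

**Lemma 2** (Zolotarev). *Let $0<b<1$ and $L>0$. A nonzero real polynomial $Q$ of degree at most $d$ with $|Q(-z)|\le e^{-L}|Q(z)|$ on $[b,1]$ exists if and only if $d\ge\mu(b)\varphi(L)$. In that case one can take*
$$P(z)=\prod_{j=1}^d\frac{z+z_j}{1+z_j},\qquad z_j=\operatorname{dn}\Big(\frac{2j-1}{2d}\mathsf K(b'),\,b'\Big),\quad b'=\sqrt{1-b^2}.\tag{2}$$
*The nodes satisfy $b<z_j<1$ and $z_jz_{d+1-j}=b$.*

In its usual form, this result concerns the minimum $Z_d$ of $\sup_{[b,1]}|R|\,/\inf_{[-1,-b]}|R|$ over rational functions $R$ of degree at most $d$. The minimum satisfies $\mu(Z_d)=\pi^2d/\mu(b)$ (Beckermann and Townsend 2017, equation (3.5) of the arXiv version), and $P(-z)/P(z)$ attains it (Wachspress 2013). Lemma 2 follows by taking $R(z)=Q(-z)/Q(z)$.

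## 4 Analysis on the Number of Peers

When the peers use a common strategy, their behavior is described by two numbers. Let $h$ be the probability that a peer returns a label, and let $(1+z)/2$ be the accuracy of a returned label. Let $\Delta(x)$ be the expected gain from following rather than being unsure, averaged over the two values of $g$.

The first lemma attaches a polynomial to every payment rule.

**Lemma 3.** *For every rule there is a real polynomial $Q_h(z)$ in $(h,z)$, of degree at most $n$ in $z$, with the following properties.*

1. *$|Q_h(z)|\le\exp(nh|z|^2/2)$ for all $z\in\mathbb C$ and $h\in[0,1]$.*
2. *Suppose that at $(h,z)$ we have $\Delta<0$ on $[0,a)$ and $\Delta>0$ on $(b,1]$. Then $Q_h(z)>-\Delta(0)>0$ and $|Q_h(-z)|\le\delta\, Q_h(z)$.*

*Moreover, $\Delta$ is affine with slope at most $1$.*

*Proof.* The variables $\xi_j=ys_j$ are i.i.d. They equal $1,-1,0$ with probabilities $h(1+z)/2$, $h(1-z)/2$, $1-h$. Define the polynomial
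$$\Phi_h(z)=\frac12\sum_{g=\pm1}\mathbb E\big[u(g;g\xi)-u(0;g\xi)\big].$$
Replacing $\xi$ by $-\xi$ replaces $z$ by $-z$. Conditioning on whether $y=g$ therefore gives
$$\Delta(x)=\frac{1+x}2\,\Phi_h(z)+\frac{1-x}2\,\Phi_h(-z).\tag{3}$$
Payment differences lie in $[-1,1]$, which gives the slope bound. For complex $z$ it also gives
$$|\Phi_h(z)|\le\Big(1-h+h\frac{|1+z|+|1-z|}2\Big)^n\le\big(1-h+h\sqrt{1+|z|^2}\big)^n\le e^{nh|z|^2/2}.$$
Set $Q_h(z)=-\frac{1-\tau}2\Phi_h(z)-\frac{1+\tau}2\Phi_h(-z)$. Property 1 follows.

Extend (3) to all real $x$. Then $Q_h(z)=-\Delta(-\tau)$ and $Q_h(-z)=-\Delta(\tau)$. Under the hypothesis of property 2, $\Delta$ is increasing and has a root $v\in[a,b]$. Hence $Q_h(z)>-\Delta(0)>0$, and
$$\frac{Q_h(-z)}{Q_h(z)}=\frac{v-\tau}{v+\tau}\in[-\delta,\delta].\qquad\square$$

For the converse we keep the shape of Ding and Zhou's payment, but replace agreement with the majority by a signed score. Fix $k\le n$ and a function $W:\{-1,1\}^k\to[-1,1]$, and let $T=(1+\tau)/2$. The **$W$-rule** is as follows.

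1. If fewer than $k$ peers return labels, pay $1/2$. Otherwise let $\sigma$ be the first $k$ returned labels, in a fixed order of the peers.
2. For a label $s$, pay $\frac12+\frac14W(s\sigma)$.
3. For "unsure", pay $\frac12+\frac T4\big(W(\sigma)+W(-\sigma)\big)$.

Let $V(z)$ be the expectation of $W$ on i.i.d. signs of mean $z$, and put $\rho(z)=V(-z)/V(z)$. Conditioning on $y$ shows that, for either guess, following gains
$$\Delta(x)=\frac\omega8\big[(x-\tau)V(z)-(x+\tau)V(-z)\big],\qquad \omega=\Pr(\mathrm{Bin}(n,h)\ge k),\tag{4}$$
over "unsure". Opposing gains $\Delta(-x)$.

**Lemma 4.** *Suppose that $V>0$ and $-\delta\le\rho<1$ on $[a,1]$, and that $\rho\le\delta$ on $[b,1]$. Then the $W$-rule implements $[a,b]$, through an equilibrium with $h\ge\Pr(x>b)$ and $z\ge a$.*

*Proof.* Let $h>0$ and $z\ge a$. By (4), $\Delta$ is increasing, with root
$$x^*(z)=\tau\,\frac{1+\rho(z)}{1-\rho(z)}\ \ge\ \tau\,\frac{1-\delta}{1+\delta}=a.$$
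Likewise $x^*(z)\le b$ if $z\ge b$. The root is positive, so opposing is never optimal. The unique best response is "unsure" below $x^*(z)$ and following above it.

Consider the strategies with a threshold $v\in[a,b]$, allowing randomization at $x=v$. They correspond to the connected curve
$$\{(v,h):\ a\le v\le b,\ \Pr(x>v)\le h\le\Pr(x\ge v)\},$$
on which $h\ge\Pr(x>b)>0$. Here $z$ is the mean margin of the top $h$-fraction of the crowd, so it is continuous in $h$ and at least $v$. Thus $x^*(z)-v$ is continuous on the curve, nonnegative when $v=a$, and nonpositive when $v=b$. Any zero gives the required equilibrium. $\square$

We can now state the first main result.

**Theorem 1.** *If $a=b$, no rule implements $[a,b]$, for any $n$. If $a<b$, some rule implements $[a,b]$ if and only if*
$$n\ \ge\ n^*:=\Big\lceil\frac{\mu(b)}{\mu(a/b)}\Big\rceil.$$
*One such rule is the $W$-rule with $k=n^*$ and*
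$$W(\sigma)=\prod_{j=1}^{n^*}\frac{\sigma_j+z_j}{1+z_j},\tag{5}$$
*where the $z_j$ are the nodes (2) for $d=n^*$. Under this rule, for every crowd, every equilibrium with $h>0$ and $z\ge0$ is a threshold strategy with threshold in $[a,b]$.*

*Proof.* Suppose that a rule implements $[a,b]$, and take the crowd concentrated at a point $z\in(b,1]$. All peers follow their guesses, so $h=1$. Lemma 3 gives $Q_1(z)>0$ and $|Q_1(-z)|\le\delta Q_1(z)$ on $(b,1]$. If $a=b$, then $\delta=0$, so the nonzero polynomial $Q_1$ vanishes on an interval, which is impossible. If $a<b$, the inequality extends to $z=b$ by continuity, and Lemma 2 gives $n\ge\mu(b)\kappa$.

For the rule (5), independence gives $V=P$, which is positive on $[0,1]$. Lemma 2 gives $|\rho|\le\delta$ on $[b,1]$. On $(0,b)$ we have
$$\rho(z)=\prod_j\frac{z_j-z}{z_j+z}\in(0,1).$$
So Lemma 4 applies.

Finally, take any equilibrium with $h>0$ and $z\ge0$. If $z=0$, then (4) is a negative constant, so nobody answers. This contradicts $h>0$. If $z>0$, the bounds on $\rho$ show that the equilibrium has threshold $x^*(z)\ge a$. When $z\ge b$, we already know that $x^*(z)\le b$. When $z<b$, all answering workers have margin at least $x^*(z)$, so $x^*(z)\le z<b$. $\square$

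By Lemma 1 and (1),
$$\frac2{\pi^2}\log\frac1b\,\log\frac1\delta\ <\ \frac{\mu(b)}{\mu(a/b)}\ <\ \frac2{\pi^2}\log\frac4b\,\log\frac2\delta .$$
When $a=(1-\epsilon)b$ and $\epsilon\to0$, we have $\delta\sim\epsilon/4$. The best window therefore shrinks exponentially in $n$. By comparison, paying for agreement with the majority implements no window for any $n$. If all peers are unsure with probability above $T$, even a blind guess earns more than $T$.

The lower bound does not depend on crowds with atoms. Suppose that a rule works only for crowds with a positive density. Every $(h,z)\in(0,1)\times(b,1)$ is a limit of equilibrium parameters of such crowds, so $|Q_h(-z)|\le\delta Q_h(z)$ holds there. The polynomial $Q_h(z)$ is not identically zero, so the argument above applies for some $h$.

## 5 Analysis on the Strength of Incentives

Theorem 1 asks only for strict preferences. We now measure how large those preferences can be.

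**Definition 2.** A rule has **strength** $\beta$ at participation $\eta\in(0,1]$ if every crowd with $\Pr(x>b)\ge\eta$ has an equilibrium with the following property. For $x\le a$, "unsure" beats both other reports by at least $\beta$, and for $x\ge b$, following does. Let $\beta^*$ be the supremum of the strengths of all rules with $n$ peers.

Thus $1/\beta^*$ is the range of payments, or the **stakes**, needed to make disobedience cost one unit. If the true label were known, paying $1$ for a correct label and a suitable constant for "unsure" would have strength $(b-a)/4$.

In this section $b/2\le a<b$ and $L=\log(1/\delta)$. Lemma 1 and (1) give
$$L>1.7,\qquad 0.48<\kappa<L/3,\qquad L<5\kappa.\tag{6}$$

The lower bound rests on a quantitative form of Lemma 2. The idea is that the polynomial must have zeros at every scale, and each zero lowers its value near the origin.

**Lemma 5.** *Let $t\ge10$ and $w_0=e^{-t}$. Let $f$ be a real polynomial with $f(w_0)\ne0$, with $|f|\le1$ on the unit disc, and with $|f(-w)|\le e^{-L}|f(w)|$ for $w\in[w_0,1]$. Then*
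$$U:=\log\frac1{|f(w_0)|}\ \ge\ \frac\kappa2\Big(1-\frac1t\Big)\big(t-\log(6t^3)\big)^2.$$

*Proof.* We may assume $U\le\kappa t^2/2$. Let $\zeta_j$ be the zeros of $f$ in the open disc, with multiplicity, and let $N(r)$ count those with $|\zeta_j|<r$. Write $B_j(w)=(w-\zeta_j)/(1-\bar\zeta_jw)$. By the maximum principle, $f$ divided by any subproduct of the $B_j$ is still bounded by $1$ on the disc.

*Step 1: the cost of the zeros.* We have $U\ge\sum_j\log(1/|B_j(w_0)|)$. The triangle inequality for the pseudohyperbolic distance gives $|B_j(w_0)|\le\min\{1,2\max(w_0,|\zeta_j|)\}$. Hence
$$U\ge\int_{w_0}^{1/2}N(r)\,\frac{dr}r.\tag{7}$$
Since $N$ is nondecreasing and $\log3>1$, this also gives $N(r)\le U$ for $r\le1/6$.

*Step 2: the number of zeros.* Put $A=t^3$, so that $Aw_0<1/6$, and fix $r\in(Aw_0,1/6]$. Define
$$S(w)=\prod_{|\zeta_j|<r}(w-\zeta_j),\qquad H(w)=-\log\Big|f(w)\Big/\prod_{|\zeta_j|<r}B_j(w)\Big|.$$
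The polynomial $S$ is real and has degree $N(r)$. The function $H$ is nonnegative and harmonic on $|w|<r$, and $H(w_0)\le U$.

Let $w\in[w_0,r/A]$. Harnack's inequality gives $H(0)\le U\frac{A+1}{A-1}$, and then
$$|H(w)-H(-w)|\le H(0)\Big(\frac{A+1}{A-1}-\frac{A-1}{A+1}\Big)\le\frac{4AU}{(A-1)^2}\le\frac{5U}A.$$
For each of the at most $U$ zeros of $S$ we have $|\zeta_jw|\le1/(36A)$, so
$$\log\Big|\frac{1+\bar\zeta_jw}{1-\bar\zeta_jw}\Big|\le\frac1A.$$
Now $|S(w)|=|f(w)|\,e^{H(w)}\prod_{|\zeta_j|<r}|1-\bar\zeta_jw|$, and $6U/A\le3\kappa/t$. Therefore
$$|S(-w)|\le e^{-L'}|S(w)|\quad\text{on }[w_0,r/A],\qquad L'=L-3\kappa/t.$$
By (6), $L'\ge1$, so (1) gives $\varphi(L')\ge\kappa(1-1/t)$. Rescale the interval to $[Aw_0/r,1]$ and apply Lemmas 2 and 1:
$$N(r)\ge\varphi(L')\,\mu(Aw_0/r)\ge\kappa\Big(1-\frac1t\Big)\log\frac r{Aw_0}.$$
Inserting this into (7) and integrating over $(Aw_0,1/6]$ proves the lemma. $\square$

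For the matching construction, we first amplify the peers' margin by voting in small committees. The following estimate is standard.

**Lemma 6.** *For odd $q$, let $M(z)$ be the expected majority of $q$ i.i.d. signs of mean $z$. Then $M$ is odd and increasing, and $M(z)\ge\frac13\min\{1,z\sqrt q\}$ on $[0,1]$.*

*Proof.* Oddness follows from symmetry. Differentiation gives
$$M'(z)=q\binom{q-1}{(q-1)/2}2^{-(q-1)}(1-z^2)^{(q-1)/2}.$$
The coefficient is at least $\sqrt{q/2}$, because $\binom{2j}j4^{-j}\ge1/(2\sqrt j)$ for $j\ge1$. For $z\le1/\sqrt q$ the last factor is at least $1/2$, by Bernoulli's inequality. Integrate on this range and use monotonicity beyond it. $\square$

**Theorem 2.** *Let $b/2\le a<b<1$, and put*
$$\ell=\max\Big\{10,\ \log\frac{\kappa}{n\eta b^2}\Big\}.$$
*If $n\eta\ge2\kappa\ell$, then for an absolute constant $C$,*
$$\frac{\kappa\ell^2}8-C\kappa\ell\log\ell\ \le\ \log\frac1{\beta^*}\ \le\ \frac{\kappa\ell^2}8+C\kappa\ell\log\ell+\log\frac1b.$$
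*Moreover, $\log(1/\beta^*)=\Theta\big(\kappa\ell^2+\log\frac1b\big)$, with absolute constants.*

*Proof.* Write $\nu=n\eta$.

*The lower bound.* Take a rule of strength $\beta>0$. Consider the crowd with mass $\eta$ at $z\in(b,1]$ and mass $1-\eta$ at $0$. The equilibrium of Definition 2 has parameters $(\eta,z)$. By Lemma 3 and continuity,
$$Q_\eta(z)\ge\beta\quad\text{and}\quad|Q_\eta(-z)|\le e^{-L}Q_\eta(z)\qquad\text{on }[b,1].$$
If $\ell<20$, the claimed bound is trivial for large $C$. Otherwise put $t=\ell/2$ and $R=be^t=\sqrt{\kappa/\nu}\le1$. By property 1 of Lemma 3, the polynomial $f(w)=e^{-\kappa/2}Q_\eta(Rw)$ satisfies the hypotheses of Lemma 5. Hence
$$\log\frac1\beta+\frac\kappa2\ \ge\ \frac\kappa2\Big(1-\frac1t\Big)\big(t-\log(6t^3)\big)^2=\frac{\kappa\ell^2}8-O(\kappa\ell\log\ell).$$

*The upper bound.* Let $q$ be the largest odd integer not exceeding $\nu/(2\kappa\ell)$. Then $q\ge\nu/(6\kappa\ell)$, so $a^2q\ge e^{-\ell}/(24\ell)$. By Lemma 6,
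$$M(z)\ge\tilde b:=\frac{e^{-\ell/2}}{15\sqrt\ell}\qquad\text{for }z\in[a,1].$$
Let $d=\lceil\mu(\tilde b)\,\varphi(L+1/\ell)\rceil$. Lemma 1, (1) and (6) give
$$d\le\kappa\Big(1+\frac1\ell\Big)\Big(\frac\ell2+\log(60\sqrt\ell)\Big)+1\le1.14\,\kappa\ell+1\le2\kappa\ell.\tag{8}$$
Thus $k:=dq\le\nu$.

Split the $k$ labels into $d$ committees of size $q$, with majorities $m_1,\dots,m_d$. Let $P$ and $z_j$ be given by (2) for the interval $[\tilde b,1]$, and use the $W$-rule with
$$W=\prod_{j=1}^d\frac{m_j+z_j}{1+z_j}.$$
Then $V(z)=P(M(z))$. For $z\in[a,1]$ we obtain
$$|\rho(z)|\le\delta e^{-1/\ell},\qquad V(z)\ge P(\tilde b)=\tilde b^{\,d/2}.$$
The last equality holds because the factors of $P(\tilde b)$ with nodes $z_j$ and $\tilde b/z_j$ have product $\tilde b$.

Lemma 4 supplies an equilibrium with $h\ge\eta$ and $z\ge a$. A median of $\mathrm{Bin}(n,h)$ is at least $\lfloor nh\rfloor\ge k$ (Kaas and Buhrman 1980), so $\omega\ge1/2$. By (4),
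$$\Delta(b)=\frac\omega8V(z)(b+\tau)(\delta-\rho(z)),\qquad-\Delta(a)=\frac\omega8V(z)(a+\tau)(\delta+\rho(z)).$$
Both are at least $\beta:=\tilde b^{\,d/2}\,b\delta/(32\ell)$. Since $\Delta$ is increasing and opposing gains $\Delta(-x)\le\Delta(a)$, the rule has strength $\beta$. By (6) and the first inequality in (8),
$$\log\frac1\beta=\frac d2\log\frac1{\tilde b}+L+\log(32\ell)+\log\frac1b\ \le\ \frac{\kappa\ell^2}8+O(\kappa\ell\log\ell)+\log\frac1b.$$

*The order of magnitude.* For any rule of strength $\beta$, the slope bound in Lemma 3 gives $2\beta\le\Delta(b)-\Delta(a)\le b-a\le4b\delta$. Hence
$$\log\frac1{\beta^*}\ge\log\frac1b+L-\log2\ge\log\frac1b+\kappa.$$
This settles the case of bounded $\ell$. For large $\ell$, average it with the lower bound already proved. $\square$

The hypothesis $n\eta\ge2\kappa\ell$ holds whenever $n\eta\ge20\kappa\log(e/b)$. For $b\le1/2$, the theorem therefore applies as soon as $n\eta$ exceeds a constant multiple of $n^*$.

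The quantity $\ell$ measures how far $n$ falls short of $\kappa/(b^2\eta)$, which has the form of Ding and Zhou's cost bound. Once $n$ reaches that size, the logarithm of the stakes has the same order as with gold labels. Below it, the stakes grow quickly. For example, fix $a/b$ and $0<\alpha<2$, and let $n\eta=b^{-\alpha}$ with $b\to0$. Then
$$\log\frac1{\beta^*}=(1+o(1))\,\frac{(2-\alpha)^2}{8\,\mu(a/b)}\,\log^2\frac1b.$$
So logarithmically many peers are enough to enforce the window, but stakes polynomial in $1/b$ require $n\eta\ge b^{-2+o(1)}$.

## 6 Discussion on Several Tasks and More Labels

Reports on other tasks reveal the quality of the crowd, and multi-task mechanisms use them for this purpose. Here their value can be counted exactly.

**Proposition 1.** *Consider $J$ tasks with independent uniform labels, each given to its own $m\ge2$ workers from the same crowd. Payments may depend on all reports. Then $[a,b]$ can be implemented if and only if $a<b$ and*
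$$D:=m-1+2\lfloor m/2\rfloor(J-1)\ \ge\ n^*.$$

*Proof.* Suppose that everyone answers with margin $z$. The probability of a report vector on another task is an even polynomial in $z$, so its degree is at most $2\lfloor m/2\rfloor$. Hence (3) still holds, with $\deg\Phi_1\le D$. Necessity follows as in Theorem 1.

Conversely, for each $i\le D$, choose $i$ of the other workers so that an even number come from each other task. This is possible because $m\ge2$. If each of their labels is multiplied by $s$, the product has conditional mean $(syz)^i$ given $y$. A linear combination of these products, scaled into $[-1,1]$, gives a score $W$ whose $V$ is a positive multiple of $P$. Apply the $W$-rule when all other workers return labels, and pay $1/2$ otherwise. Then (4) holds with $\omega=h^{Jm-1}$, and the proof of Lemma 4 applies. $\square$

In particular, two workers per task suffice once $2J-1\ge n^*$, but no finite number of tasks gives an exact threshold.

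The obstruction is specific to two labels. Suppose that $y$ is uniform on $K\ge3$ labels, that $c\in[1/K,1]$, and that a wrong guess is uniform among the wrong labels.

**Proposition 2.** *For $K\ge3$ and $1/K<T<1$, two peers suffice to implement the confidence threshold $T$ exactly, for every crowd with $\Pr(c>T)>0$.*

*Proof.* An obedient peer reports $y$ with some probability $p$, and each wrong label with some probability $p'<p$. For each label $s$, fix two other distinct labels $s',s''$ and put
$$W_s=\big(\mathbb I(s_1=s)-\mathbb I(s_1=s')\big)\big(\mathbb I(s_2=s)-\mathbb I(s_2=s'')\big).$$
The factors are independent given $y$. If $y\ne s$, at least one has mean zero. Therefore $\mathbb E[W_s\mid y]=(p-p')^2\,\mathbb I(y=s)$.

Pay $\frac12+\frac1{2K}W_s$ for label $s$, and $\frac12+\frac T{2K}\sum_sW_s$ for "unsure". Up to a common positive affine map, a label earns its posterior probability and "unsure" earns $T$. $\square$

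Our results assume calibrated workers with independent, symmetric errors, and they do not rule out coordination on uninformative reports. For instance, suppose that everyone reports $+1$ regardless of their guess. This is self-enforcing under any rule that implements a window, because a worker in a perfectly accurate crowd must prefer to agree with unanimous peers.

## 7 Numerical Examples

By Theorem 1, the narrowest window with upper end $b$ has $a=b\lambda_n$, where $\mu(\lambda_n)=\mu(b)/n$. Gauss's transformation gives $\lambda_1=b$ and $\lambda_{2n}=2\sqrt{\lambda_n}/(1+\lambda_n)$. Table 1 lists the width $b(1-\lambda_n)/2$ of this window on the confidence scale.

| Upper end $(1+b)/2$ | $n=1$ | $n=2$ | $n=4$ | $n=8$ |
|---|---|---|---|---|
| $0.55$ | $0.045$ | $0.021$ | $1.9\times10^{-3}$ | $8.9\times10^{-6}$ |
| $0.60$ | $0.080$ | $0.025$ | $1.1\times10^{-3}$ | $1.4\times10^{-6}$ |
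| $0.75$ | $0.125$ | $0.014$ | $1.1\times10^{-4}$ | $5.9\times10^{-9}$ |

*Table 1. The smallest achievable uncertainty in the confidence threshold.*

For comparison, take the majority-agreement payment with $T=0.6$ and eight answering peers of confidence $0.61$. The peers tie with probability $0.224$, so a blind guess earns $0.612$ and no worker prefers "unsure". With the same number of peers, the rule (5) fixes the threshold to within $1.5\times10^{-6}$. Its incentives are then very weak, which is the kind of trade-off that Theorem 2 quantifies.

## 8 Conclusions

Without gold labels, a confidence threshold for binary tasks can be enforced only approximately, and the best approximation is given exactly by Zolotarev's problem. A few peers already give high precision. The price is paid in stakes, and committee voting combined with Zolotarev's product attains the optimal leading exponent of that price. Costly effort and errors that depend on the true label are natural next cases.

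## References

Anderson GD, Vamanamurthy MK, Vuorinen M (1997) Conformal invariants, inequalities, and quasiconformal maps. Wiley

Beckermann B, Townsend A (2017) On the singular values of matrices with displacement structure. SIAM Journal on Matrix Analysis and Applications 38(4). arXiv:1609.09494

Dasgupta A, Ghosh A (2013) Crowdsourced judgement elicitation with endogenous proficiency. In: Proceedings of the 22nd International Conference on World Wide Web, pp 319–330

Ding YX, Zhou ZH (2016) Crowdsourcing with unsure option. arXiv:1609.00292

Frongillo R, Kash I, Monroe M (2025) Peer prediction with more signals than reports. arXiv:2503.16280

Kaas R, Buhrman JM (1980) Mean, median and mode in binomial distributions. Statistica Neerlandica 34(1):13–18

Kong Y (2020) Dominantly truthful multi-task peer prediction with a constant number of tasks. In: Proceedings of the ACM-SIAM Symposium on Discrete Algorithms

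Liu Y, Wang J, Chen Y (2020) Surrogate scoring rules. In: Proceedings of the ACM Conference on Economics and Computation. arXiv:1802.09158

Miller N, Resnick P, Zeckhauser R (2005) Eliciting informative feedback: the peer-prediction method. Management Science 51(9):1359–1373

Natarajan N, Dhillon IS, Ravikumar P, Tewari A (2013) Learning with noisy labels. In: Advances in Neural Information Processing Systems 26

Shah NB, Zhou D (2015) Double or nothing: multiplicative incentive mechanisms for crowdsourcing. In: Advances in Neural Information Processing Systems 28

Wachspress E (2013) The ADI model problem. Springer

Witkowski J, Atanasov P, Ungar LH, Krause A (2017) Proper proxy scoring rules. In: Proceedings of the 31st AAAI Conference on Artificial Intelligence

Zhang P, Chen Y (2014) Elicitability and knowledge-free elicitation with peer prediction. In: Proceedings of the International Conference on Autonomous Agents and Multiagent Systems
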